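# A Lipschitz Version of John's Theorem for Symmetric Sets, and Stable Ellipsoids at Helly Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

A center of a polytope is useful in optimization because it carries an ellipsoid that lies in the polytope and covers it after a small dilation. For centrally symmetric convex sets in $\mathbb R^n$, John's theorem gives the dilation factor $\sqrt n$, but John's ellipsoid jumps when the set becomes flat. We show that the price of removing these jumps is a factor of order $n$ in place of $\sqrt n$. For $0<\varepsilon\le1$, the factor $n+\varepsilon$ is achieved by an ellipsoid that depends on the symmetric set in a Lipschitz way, with constant $O(n^{11/2}/\varepsilon)$ in the Hausdorff metric. No continuous choice on all symmetric sets, flat ones included, has a factor below $(2n-1)/3$.

The main tool is an extension lemma for quadratic forms. It also gives a deterministic online embedding of $N$-point metric spaces in Euclidean space with distortion at most $N-1$. For convex sets without symmetry, one Lipschitz ellipsoid serves all Helly centers with factor $n(n+\varepsilon)$. The order $n^2$ is optimal among continuous ellipsoids that do not depend on the center.

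## 1 Introduction

In 1948, John [5] proved that every convex body in $\mathbb R^n$ lies between an ellipsoid and its dilate by $n$. For a centrally symmetric body the factor is $\sqrt n$.

Barnes and Moretti [1] compared three centers of a polytope: the John center, the Helly center and the analytic center. They observed that all three are useful in linear programming for the same reason, namely that each carries such a pair of ellipsoids. At a Helly center they obtained the factor $n^{3/2}$. The polytopes to which they apply these results are the level sets of a linear program, which collapse onto the optimal face. This suggests a question. Can the ellipsoid be chosen so that a small change in the polytope causes a small change in the ellipsoid, however thin the polytope is?

The recent refinements of John's factor concern one body at a time. Brandenberg, González Merino and Grundbacher [3] proved the bound $\sqrt{ns}$, conjectured by Belloni and Freund, for bodies of Minkowski asymmetry $s$; see also Xiong and Freund [15]. Makarychev, Manoj and Ovsiankin [9] maintain an ellipsoid for a growing symmetric polytope, with a factor that depends on its aspect ratio.

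Stability has been studied mainly for the choice of a point. The Steiner point is Lipschitz in the Hausdorff metric, with a constant of order $\sqrt n$; see Przesławski and Yost [13]. Shvartsman [14] constructed Lipschitz choices of a point for sets of bounded dimension in any Banach space, and these are used in the finiteness theorem of Fefferman and Shvartsman [4]. We know of no earlier choice of an ellipsoid that is continuous at flat sets and has a factor polynomial in $n$.

A related question arises when the points of a metric space arrive one at a time and must be placed in Euclidean space irrevocably. For deterministic algorithms and $N$ points, Newman and Rabinovich [11] proved a lower bound of order $\sqrt N$ on the distortion, and an exponential upper bound. Bhore, Filtser and Tóth [2] gave an upper bound that depends on the ratio of the largest distance to the smallest.

In this paper we show that the best factor for a stable ellipsoid of a symmetric set has order exactly $n$. We first treat a normed space that is revealed one dimension at a time, and obtain the online embedding as a by-product. We then pass to a Lipschitz choice by averaging, and prove the lower bound. Finally we return to Helly centers and linear programming. These are existence results, and we make no claim about running time.

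## 2 Roundings of a Polytope

We write $B$ for the Euclidean unit ball, $|\cdot|$ for the Euclidean norm and $h_K$ for the support function of $K$. The Hausdorff distance is
$$d(K,K')=\max_{|u|=1}|h_K(u)-h_{K'}(u)|.$$
A *symmetric set* is a nonempty compact convex set $K=-K$ in $\mathbb R^n$. It is a *symmetric body* if it has interior points, and *flat* otherwise. An *ellipsoid* is a set with support function $\sqrt q$, where $q$ is a positive semidefinite quadratic form. Thus ellipsoids are centered at the origin and may be flat.

A *rounding with ratio $\rho$* is a rule that assigns to each symmetric set $K$ an ellipsoid $E(K)$ with
$$E(K)\subset K\subset \rho E(K). \tag{1}$$

One might expect John's rounding to be continuous, but it is not. The rectangle $[-1,1]\times[-\delta,\delta]$ and the rhombus with vertices $(\pm1,0),(0,\pm\delta)$ converge to the same segment as $\delta\to0$. Their circumscribed ellipses of least area have major semiaxes $\sqrt2$ and $1$.

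Every rounding that commutes with invertible linear maps has this defect when $n\ge2$. If it were continuous, it would also commute with the maps $x\mapsto\langle u,x\rangle e_1$. This would give $h_{E(K)}=c\,h_K$ for a constant $c>0$, which is false for a cube. So we must give up affine invariance. Our main result says what else must be given up.

**Theorem 2.1**

*(a) For every $0<\varepsilon\le1$ there is a rounding $E$ of the symmetric sets in $\mathbb R^n$ with ratio $n+\varepsilon$ such that*
$$d(E(K),E(K'))\le \frac{C\,n^{11/2}}{\varepsilon}\,d(K,K')$$
*for all $K,K'$, where $C$ is an absolute constant. It commutes with orthogonal maps and dilations.*

*(b) If a rounding is continuous on the symmetric polytopes in $\mathbb R^n$, flat ones included, then its ratio is at least $(2n-1)/3$.*

Part (b) also applies to a Lipschitz rounding defined only on full-dimensional symmetric polytopes, since such a rounding extends to the flat ones by continuity. We do not determine the best constant between $2/3$ and $1$, and we have not tried to optimize the exponent $11/2$.

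### 2.1 Nested Roundings

When a body is squeezed onto a subspace, it converges to its projection. A continuous rounding must therefore choose an ellipsoid for the projection without knowing the body that lies above it. Projecting a body amounts to restricting its support function to a subspace. This leads to the problem of extending a quadratic form from a normed space to a larger one.

Let $X$ be a finite-dimensional normed space and let $q$ be a positive definite form on $X$. The dual form on $X^*$ is
$$q^*(g)=\max_{x\in X}\,\bigl(2g(x)-q(x)\bigr). \tag{2}$$
Duality reverses inequalities, and $q^{**}=q$. Define
$$\alpha(q)=\min\Bigl\{\sum_i\|x_i\|^2:\ q^*(g)\le\sum_i g(x_i)^2\ \text{ for all } g\in X^*\Bigr\},$$
$$\beta(q)=\min\Bigl\{\sum_j\|f_j\|^2:\ q(x)\le\sum_j f_j(x)^2\ \text{ for all } x\in X\Bigr\}.$$
The minima are over finite families $x_i\in X$ and $f_j\in X^*$. They are attained because the convex hull of $\{f^2:\|f\|\le1\}$ is compact, and likewise for vectors. These quantities are the squared 2-summing norms, in the sense of Pietsch [12], of the identity maps $X^*\to(X^*,\sqrt{q^*})$ and $X\to(X,\sqrt q)$.

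We call $\mu(q)=\max(\alpha(q),\beta(q))$ the *cost* of $q$. On the zero space the cost is $0$. We need three properties.

First, $q(x)\le\beta(q)\|x\|^2$ and $q^*(g)\le\alpha(q)\|g\|^2$. Dualizing the second inequality gives
$$\frac{\|x\|^2}{\mu(q)}\le q(x)\le\mu(q)\|x\|^2. \tag{3}$$

Second, $\mu$ is convex, and hence continuous, on the positive definite forms. For $\beta$ this follows by merging two suitably scaled families. For $\alpha$ we also use that $q^*(g)$ is convex in $q$, by (2).

Third, suppose that another norm satisfies $(1-\kappa)\|x\|\le\|x\|'\le(1+\kappa)\|x\|$ with $0\le\kappa<1$. Comparing the norms term by term in the definitions, we see that its cost $\mu'$ satisfies
$$(1-\kappa)^2\mu(q)\le\mu'(q)\le(1-\kappa)^{-2}\mu(q). \tag{4}$$

#### 2.1.1 A Form Can Be Extended at Unit Cost

It is classical that $q$ extends to a larger space, as a semidefinite form, with no increase in $\beta$. One applies the Hahn–Banach theorem to the functionals $f_j$. Such an extension gives no control of $\alpha$. The next lemma controls both quantities.

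**Lemma 2.1** *Let $X$ be a hyperplane through the origin in a finite-dimensional normed space $Y$, with the inherited norm. Every positive definite form $q$ on $X$ has a positive definite extension $q'$ to $Y$ with*
$$\alpha(q')\le\alpha(q)+1,\qquad\beta(q')\le\beta(q)+1 .$$

**Proof :**

Take optimal families $x_i$ and $f_j$ for $q$, and extend each $f_j$ to $Y$ without changing its norm. Consider the quadratic form
$$\Phi(y,g)=\sum_j f_j(y)^2+\sum_i g(x_i)^2-2g(y)$$
on $Y\times Y^*$. If $y\in X$, then by (2)
$$\Phi(y,g)\ge q(y)+q^*(g|_X)-2g(y)\ge0 .$$
So $\Phi$ is nonnegative on the hyperplane $X\times Y^*$ and has at most one negative square. We may write
$$\Phi=\ell_1^2+\dots+\ell_r^2-\ell_0^2$$
with linear forms $\ell_0,\dots,\ell_r$ on $Y\times Y^*$, where $\ell_0$ may be zero.

We also have $\Phi(y,g)\ge-2g(y)\ge-\|y\|^2-\|g\|^2$. Therefore
$$\ell_0(y,g)^2\le\|y\|^2+\|g\|^2+\sum_{s=1}^r\ell_s(y,g)^2 . \tag{5}$$
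Give $Y\times Y^*\times\mathbb R^r$ the norm $(\|y\|^2+\|g\|^2+|z|^2)^{1/2}$. By (5), $\ell_0$ is a functional of norm at most $1$ on the subspace where $z_s=\ell_s(y,g)$ for every $s$. Extend it to the whole product by the Hahn–Banach theorem. We obtain unit vectors $f\in Y^*$ and $w\in Y$, and numbers with $a^2+b^2+\sum_sc_s^2\le1$, such that
$$\ell_0(y,g)=a\,f(y)+b\,g(w)+\sum_{s=1}^r c_s\ell_s(y,g).$$
By the Cauchy–Schwarz inequality,
$$\ell_0(y,g)^2\le f(y)^2+g(w)^2+\sum_{s=1}^r\ell_s(y,g)^2 .$$
In other words, the forms
$$P(y)=\sum_jf_j(y)^2+f(y)^2,\qquad S(g)=\sum_ig(x_i)^2+g(w)^2$$
satisfy
$$P(y)+S(g)\ge2g(y)\qquad\text{for all } y\in Y,\ g\in Y^*. \tag{6}$$

If $S(g)=0$, then (6) applied to all multiples of $g$ shows that $g=0$. Hence $S$ is positive definite. Let $Q=S^*$ be its dual form on $Y$. Then (6) says that $Q\le P$. For $x\in X$ we have
$$Q(x)\le\max_{g\in Y^*}\bigl(2g(x)-q^*(g|_X)\bigr)=q(x)\le P(x).$$

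It remains to extend $q$ to a form lying between $Q$ and $P$. This step is in the spirit of Krein's extension of symmetric contractions [6]. Since $P-Q$ is positive semidefinite, $X$ has a complement in $Y$ that is orthogonal to $X$ for this form. Let $\pi$ be the projection onto $X$ along this complement, so that $(P-Q)(\pi y)\le(P-Q)(y)$. Put
$$q'(y)=Q(y)+(q-Q)(\pi y).$$
Then $q'=q$ on $X$, and
$$Q(y)\le q'(y)\le Q(y)+(P-Q)(\pi y)\le P(y).$$
So $q'$ is positive definite, $q'\le P$ and $(q')^*\le S$. The forms $P$ and $S$ come from the old families together with one unit functional and one unit vector. This gives both bounds. □

**Theorem 2.2** *Let $X_1\subset X_2\subset\cdots$ be normed spaces with $\dim X_k=k$, each norm extending the previous one. There are quadratic forms $q_k$ on $X_k$ such that $q_k$ depends only on $X_1,\dots,X_k$, each form extends the previous one, and*
$$\frac1k\,\|x\|^2\le q_k(x)\le k\,\|x\|^2\qquad\text{for all } x\in X_k .$$

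**Proof :**

Start with the zero space and apply Lemma 2.1 at each step. Then $\mu(q_k)\le k$, and (3) applies. □

#### 2.1.2 Nested Roundings for Metric Spaces

**Corollary 2.1** *Suppose that the points of a metric space arrive one at a time, each with its distances to the earlier points. There is a deterministic rule that places each point in $\ell_2$ on arrival, never moves it, and has distortion at most $N-1$ on the first $N$ points, for every $N\ge2$.*

**Proof :**

Call the points $p_0,p_1,\dots$. Let $X_k$ be the space of real functions $\nu$ on $\{p_0,\dots,p_k\}$ with sum zero. Give it the transportation norm, which is the maximum of $\sum_i\nu(p_i)f(p_i)$ over all 1-Lipschitz functions $f$ on these points.

A real 1-Lipschitz function extends to an additional point with the same constant, so these norms extend one another. The norm of $\mathbf 1_{p_i}-\mathbf 1_{p_j}$ is the distance from $p_i$ to $p_j$. Take the forms $q_k$ of Theorem 2.2. The Gram–Schmidt process gives linear isometries $(X_k,\sqrt{q_k})\to\ell_2$ that extend one another. Place $p_k$ at the image of $\mathbf 1_{p_k}-\mathbf 1_{p_0}$. Among the first $k+1$ points, each distance is multiplied by a factor between $k^{-1/2}$ and $k^{1/2}$. □

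### 2.2 Stable Roundings

We now prove Theorem 2.1. If we simply iterated Lemma 2.1, a small change in $K$ might be amplified at every step. We avoid this by making each choice at random and averaging the results. For two nearby bodies, the choices can then be made exactly equal with high probability.

The use of sampling for stability is familiar from private and Lipschitz algorithms [10], [7]. The balance between the probability of a disagreement and its size is the one used for random partitions by Lee and Naor [8].

#### 2.2.1 A Random Rounding

Fix $0<\varepsilon\le1$ and put
$$m_k=k\Bigl(1+\frac\varepsilon n\Bigr),\qquad m=m_n=n+\varepsilon,\qquad\theta=\frac1{8n},\qquad p=3n^2 .$$
Let $K$ be a symmetric body. We construct orthonormal vectors $u_1,\dots,u_n$, with spans $V_k=\operatorname{span}(u_1,\dots,u_k)$ and $V_0=\{0\}$. We also construct forms $q_k$ on $V_k$ of cost at most $m_k$. All costs refer to the norm $h_K$ restricted to $V_k$. Step $k$ has two parts.

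- Let $L_k=K\cap V_{k-1}^\perp$ and $D_k=\max\{|x|:x\in L_k\}$. On the unit sphere of $V_{k-1}^\perp$ put
$$\varphi_k(u)=\Bigl(\frac{h_{L_k}(u)}{D_k}-1+\theta\Bigr)_+ .$$
Choose $u_k$ with density proportional to $\varphi_k^{\,p}$ with respect to the uniform probability measure.

- Identify the extensions $q$ of $q_{k-1}$ to $V_k$ with $\mathbb R^k$, by means of the last column of the matrix of $q$ in the basis $u_1,\dots,u_k$. Put $\psi_k(q)=(m_k-\mu(q))_+$ if $q$ is positive definite, and $\psi_k(q)=0$ otherwise. Choose $q_k$ with density proportional to $\psi_k^{\,k}$ with respect to Lebesgue measure.

Both densities are well defined. The function $\varphi_k$ is continuous and has maximum $\theta$. By Lemma 2.1, $\psi_k$ takes a value of at least $m_k-m_{k-1}-1=\varepsilon/n$. The set $\{\psi_k>0\}$ is open and convex, and it is bounded by (3). The function $\psi_k$ is concave on this set.

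Let $F$ be the random ellipsoid with support function $\sqrt{q_n/m}$. Define $E(K)$ by
$$h_{E(K)}^2=\mathbb E\,h_F^2 . \tag{7}$$
The right side is a quadratic form, so $E(K)$ is an ellipsoid. By (3) we have $h_K/m\le h_F\le h_K$. Averaging the squares gives
$$E(K)\subset K\subset mE(K). \tag{8}$$
The construction commutes with orthogonal maps and dilations.

Call $u_1,\dots,u_k$ *admissible for $K$* if $\varphi_j(u_j)>0$ for all $j\le k$. The vectors we construct are admissible with probability one. The next lemma says that projections and sections along admissible vectors are well conditioned.

**Lemma 2.2** *Let $u_1,\dots,u_k$ be admissible for $K$.*

*(a) If $k\ge1$, then $h_K(u)\ge D_k|u|/(2\sqrt n)$ for all $u\in V_k$.*

*(b) If $0\le k<n$ and $\delta\ge0$, then $(K+\delta B)\cap V_k^\perp\subset L_{k+1}+6\sqrt n\,\delta B$.*

**Proof :**

Part (b) is clear for $k=0$, so let $k\ge1$. For each $j\le k$ there is a point $x_j\in L_j$ with $\langle x_j,u_j\rangle>(1-\theta)D_j$. Since $|x_j|\le D_j$,
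$$|x_j/D_j-u_j|^2\le2\theta=\frac1{4n}.$$
Define a linear map $R:V_k\to\mathbb R^n$ by $Ru_j=x_j/D_j$. It differs from the inclusion map by at most $1/2$ in operator norm. Let $\Pi$ be the orthogonal projection onto $V_k$. Then $\Pi R$ is invertible, and its inverse has norm at most $2$.

Put $J=R(\Pi R)^{-1}$. For $v\in V_k$ we have $Jv=\sum_jc_jx_j/D_j$ with $\sum_j|c_j|\le2\sqrt n\,|v|$. Since $D_1\ge\dots\ge D_k$, it follows that
$$\Pi Jv=v,\qquad|Jv|\le3|v|,\qquad Jv\in\frac{2\sqrt n\,|v|}{D_k}\,K . \tag{9}$$
For $u\in V_k$ this gives
$$|u|^2=\langle Ju,u\rangle\le\frac{2\sqrt n\,|u|}{D_k}\,h_K(u),$$
which is (a).

For (b), let $z=a+b\in V_k^\perp$ with $a\in K$ and $|b|\le\delta$. Put $v=\Pi b=-\Pi a$ and write
$$z=(a+Jv)+(b-Jv).$$
By (9), the first term lies in $(1+2\sqrt n\,\delta/D_k)L_{k+1}$. Since $D_{k+1}\le D_k$, it is within $2\sqrt n\,\delta$ of $L_{k+1}$. The second term has length at most $4\delta$. This proves (b). □

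We also need to know how a density changes with the function that defines it.

**Lemma 2.3** *Let $s\ge1$, and let $\varphi,\varphi'$ be nonnegative, nonzero functions in the space $L^s$ of some measure. The probability measures with densities proportional to $\varphi^s$ and $(\varphi')^s$ have total variation distance at most*
$$2s\,\frac{\|\varphi-\varphi'\|_s}{\|\varphi\|_s}.$$

**Proof :**

Let $r=\|\varphi-\varphi'\|_s/\|\varphi\|_s$. We may assume that $r\le1/2$. By the triangle inequality,
$$\|\min(\varphi,\varphi')\|_s\ge(1-r)\|\varphi\|_s,\qquad\|\varphi'\|_s\le(1+r)\|\varphi\|_s .$$
So the minimum of the two normalized densities has integral at least
$$\Bigl(\frac{1-r}{1+r}\Bigr)^s\ge(1-2r)^s\ge1-2sr .$$
The total variation distance is $1$ minus this integral. □

#### 2.2.2 The Average Rounding Is Lipschitz

**Proof of Theorem 2.1(a) :**

Let $K$ and $K'$ be symmetric bodies, and let $\delta=d(K,K')$. We mark the objects belonging to $K'$ with primes.

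Run the two constructions together. As long as all earlier choices agree, couple the next choice so that the probability of a disagreement equals the total variation distance of its two laws. After the first disagreement, run the constructions independently.

Suppose that they agree through step $k-1$, and condition on this common history. Write $D=D_k$ and $D'=D_k'$. The vectors $u_1,\dots,u_{k-1}$ are admissible for both bodies, so Lemma 2.2(b) gives
$$d(L_k,L_k')\le6\sqrt n\,\delta,\qquad|D-D'|\le6\sqrt n\,\delta . \tag{10}$$

*The choice of $u_k$.* Since $h_{L_k'}\le D'$ on the unit sphere, (10) gives
$$|\varphi_k-\varphi_k'|\le\frac{12\sqrt n\,\delta}{D}.$$
Let $Du^*$ be a longest vector of $L_k$. Then $\varphi_k(u)\ge\theta-|u-u^*|^2/2$, so $\varphi_k\ge\theta/2$ on the cap $|u-u^*|\le\sqrt\theta$.

By the usual volume bound for separated sets, the sphere is covered by at most $(1+2/\sqrt\theta)^n$ caps of this size. We have
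$$(1+2/\sqrt\theta)^n\le(7\sqrt n)^n\le2^p .$$
So the cap has measure at least $2^{-p}$, and $\|\varphi_k\|_p\ge\theta/4=1/(32n)$. By Lemma 2.3, the probability that $u_k\ne u_k'$ is at most
$$2p\cdot32n\cdot\frac{12\sqrt n\,\delta}{D}=2304\,n^{7/2}\,\frac\delta D . \tag{11}$$

*The choice of $q_k$.* Suppose now that $u_k=u_k'$, and put $\kappa=2\sqrt n\,\delta/D$. By Lemma 2.2(a),
$$|h_K(u)-h_{K'}(u)|\le\delta|u|\le\kappa\,h_K(u)\qquad\text{for } u\in V_k .$$
Assume first that $\kappa\le1/4$. Let $\Omega$ and $\Omega'$ be the sets where $\psi_k$ and $\psi_k'$ are positive. On their union we have $\min(\mu,\mu')\le2n$. So (4) gives
$$|\psi_k-\psi_k'|\le2n\bigl((1-\kappa)^{-2}-1\bigr)\le8n\kappa .$$
The estimates that follow apply equally to $\psi_k$ and $\psi_k'$, so we may assume that $\operatorname{vol}\Omega\ge\operatorname{vol}\Omega'$. Then
$$\|\psi_k-\psi_k'\|_k\le16n\kappa\,(\operatorname{vol}\Omega)^{1/k}.$$
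Choose $q^\circ$ with $\psi_k(q^\circ)\ge\varepsilon/n$. By concavity, $\psi_k\ge\varepsilon/(2n)$ on the set $(q^\circ+\Omega)/2$. Therefore
$$\|\psi_k\|_k\ge\frac{\varepsilon}{4n}\,(\operatorname{vol}\Omega)^{1/k}.$$
By Lemma 2.3, the probability that $q_k\ne q_k'$ is at most
$$\frac{128\,n^3\kappa}{\varepsilon}=\frac{256\,n^{7/2}}{\varepsilon}\,\frac\delta D . \tag{12}$$
If $\kappa>1/4$, this number exceeds $1$, so the bound holds in that case too.

Adding (11) and (12), we find that the conditional probability of a disagreement at step $k$ is at most
$$\min\Bigl(1,\frac{\Lambda\delta}D\Bigr),\qquad\text{where }\ \Lambda=\frac{2560\,n^{7/2}}{\varepsilon}. \tag{13}$$

*The size of a disagreement.* Whatever happens from step $k$ on, the final forms $q_n$ and $q_n'$ agree on $V_{k-1}$. So $F$ and $F'$ have the same orthogonal projection onto $V_{k-1}$. Each point of one of these ellipsoids therefore differs from some point of the other by a vector $z\in V_{k-1}^\perp$.

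Since $F\subset K$ and $F'\subset K'$, we have $z\in K+K'\subset2K+\delta B$. Applying Lemma 2.2(b) to $z/2$ gives
$$d(F,F')\le2D+6\sqrt n\,\delta . \tag{14}$$

The product of the bounds (13) and (14) is at most $(2\Lambda+6\sqrt n)\delta$, whatever the value of $D$. If there is no disagreement at any step, then $F=F'$. Summing over the step of the first disagreement, we obtain
$$\mathbb E\,d(F,F')\le n\,(2\Lambda+6\sqrt n)\,\delta . \tag{15}$$

*The average.* Fix a unit vector $u$, and let $h$ and $h'$ be the support functions of $E(K)$ and $E(K')$ at $u$. By (8), $h_F(u)\le h_K(u)\le mh$, and similarly $h_{F'}(u)\le mh'$. So (7) gives
$$|h^2-h'^2|\le\mathbb E\Bigl[\,|h_F(u)-h_{F'}(u)|\,\bigl(h_F(u)+h_{F'}(u)\bigr)\Bigr]\le m\,(h+h')\,\mathbb E\,d(F,F').$$
Divide by $h+h'$ and use (15) and $m\le2n$. This yields
$$d(E(K),E(K'))\le\frac{11000\,n^{11/2}}{\varepsilon}\,\delta .$$

Symmetric bodies are dense among symmetric sets, and a Hausdorff limit of ellipsoids is an ellipsoid. So $E$ extends to all symmetric sets with the same Lipschitz constant. The inclusions (8) and the invariance properties pass to the limit. □

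#### 2.2.3 A Continuous Rounding Has at Least Linear Ratio

The lower bound of Newman and Rabinovich [11] uses the parallelogram law to lengthen one vector again and again. We apply this law to a form and to its dual at the same time. Each new dimension must then add to one side or the other.

**Proof of Theorem 2.1(b) :**

Let $E$ be a continuous rounding with ratio $\rho$. Put $t=3\rho/2$ and fix $\eta>0$. Regard $\mathbb R^k$ as the span of the first $k$ coordinate vectors, and identify it with its dual.

If $K$ is a $k$-dimensional symmetric polytope in $\mathbb R^k$, then $E(K)$ is a $k$-dimensional ellipsoid in $\mathbb R^k$, by (1). Let $q_K=h_{E(K)}^2$ on $\mathbb R^k$. Then $q_K^*$ is the square of the norm whose unit ball is $E(K)$. By (2),
$$t\,q_K(y)+t^{-1}q_K^*(g)\ge2\langle g,y\rangle . \tag{16}$$

For $k=1,\dots,n$ we construct such a polytope $K$ and vectors $y,g\in\mathbb R^k$ satisfying
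$$h_K(y)\le1,\qquad g\in\tfrac32K,\qquad|\langle g,y\rangle|=\tfrac12, \tag{17}$$
$$t\,q_K(y)+t^{-1}q_K^*(g)\ge2k-1-k\eta . \tag{18}$$
For $k=1$ take $K=[-1,1]$, $y=1$ and $g=1/2$, and use (16).

Suppose that $K,y,g$ have been found for some $k<n$. Let $e=e_{k+1}$, and for $\delta>0$ put
$$K^\delta=\{x+se:\ x\in K,\ |\langle x,y\rangle|+|s|/\delta\le1\}.$$
This is a symmetric polytope of dimension $k+1$. It contains $K$, and $d(K^\delta,K)\le\delta$. Let $\sigma$ be the sign of $\langle g,y\rangle$, and put
$$y^\pm=y\pm e/\delta,\qquad g^\pm=g\mp\sigma\delta e .$$
Then $h_{K^\delta}(y^\pm)\le1$. Also $\frac23g^\pm\in K^\delta$, because $\frac23g\in K$ and $\frac23(\frac12+1)=1$. Finally,
$$\langle g^\pm,y^\pm\rangle=\langle g,y\rangle-\sigma=-\sigma/2 .$$
So both pairs $(y^+,g^+)$ and $(y^-,g^-)$ satisfy (17) for $K^\delta$.

Write $q=q_{K^\delta}$. By the parallelogram law, the average of $t\,q(y^\pm)+t^{-1}q^*(g^\pm)$ over the two signs is
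$$\bigl[t\,q(y)+t^{-1}q^*(g)\bigr]+\bigl[t\,q(e/\delta)+t^{-1}q^*(\delta e)\bigr].$$
The second bracket is at least $2$, by (16).

For the first bracket, let $u\in\mathbb R^k$ attain the maximum in the definition of $q_K^*(g)$. As $\delta\to0$, the continuity of $E$ gives $q(y)\to q_K(y)$ and
$$q^*(g)\ge2\langle g,u\rangle-q(u)\longrightarrow q_K^*(g).$$
So for small $\delta$ the first bracket is at least $2k-1-(k+1)\eta$. One of the two pairs then satisfies (18) with $k+1$ in place of $k$. This completes the construction.

Now take $k=n$. By (1) and (17), $q_K(y)\le1$ and $q_K^*(g)\le(3\rho/2)^2=t^2$. So (18) gives
$$3\rho=2t\ge2n-1-n\eta .$$
Since $\eta$ is arbitrary, the theorem follows. □

The polytopes in this proof have at most $4n$ facets. With $\delta=1$ and $\eta=0$, the same proof shows that Theorem 2.2 has the right order. Indeed, suppose that a rule chooses nested forms as the spaces arrive, and guarantees $\sqrt{q_k}\le\|\cdot\|\le\rho\sqrt{q_k}$ for all $k\le n$. The norm $h_{K^1}$ extends $h_K$, so $q$ extends $q_K$ exactly and no limit is needed. Hence $\rho\ge(2n-1)/3$.

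### 2.3 Stable Ellipsoids at H Centers

We now drop the assumption of symmetry. A point $\xi$ of a compact convex set $K\subset\mathbb R^n$ is a *Helly center*, or *H center*, if
$$-(K-\xi)\subset n(K-\xi). \tag{19}$$
For a convex body, this says that neither part of a chord through $\xi$ is more than $n$ times as long as the other. Every nonempty compact convex set has an H center, by [1, Theorem 2.2] applied in its affine hull.

The center itself cannot in general be chosen continuously. In the plane, the only H center of a triangle is its centroid. Consider the two triangles with base $[0,1]\times\{0\}$ and apex $(0,\delta)$ or $(1,\delta)$. They have the same limit as $\delta\to0$, but their centroids do not. The ellipsoid, however, can be chosen stably, and one ellipsoid serves all H centers.

**Theorem 2.3**

*(a) For $0<\varepsilon\le1$ there is a rule $G$ that assigns an ellipsoid to each nonempty compact convex set $K\subset\mathbb R^n$, has Lipschitz constant $O(n^{9/2}/\varepsilon)$, and satisfies*
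$$\xi+G(K)\subset K\subset\xi+R\,G(K)\qquad\text{for every H center }\xi\text{ of }K, \tag{20}$$
*with $R=n(n+\varepsilon)$.*

*(b) If a rule $G$ depends only on $K$, is continuous on all polytopes in $\mathbb R^n$, flat ones included, and satisfies (20), then $R\ge n(2n-1)/3$.*

**Proof :**

Let $\xi$ be an H center and put $M=K-\xi$. By (19), $M-M\subset(n+1)M$, and $(1+\frac1n)M=M+\frac1nM\subset M-M$. Since $M-M=K-K$, we obtain
$$\frac1{n+1}(K-K)\subset K-\xi\subset\frac n{n+1}(K-K). \tag{21}$$
Take $E$ from Theorem 2.1(a), and put $G(K)=E(K-K)/(n+1)$. Then (20) follows from (21). The Lipschitz bound follows from $d(K-K,K'-K')\le2\,d(K,K')$.

For (b), let $K$ be a symmetric polytope. Condition (19) reads $(n+1)\xi+K\subset nK$, so the H centers of $K$ form the set $\frac{n-1}{n+1}K$. Take support functions in (20) and let $\xi$ range over this set. We obtain
$$h_{G(K)}\le\frac2{n+1}\,h_K,\qquad\frac{2n}{n+1}\,h_K\le R\,h_{G(K)} .$$
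So $\frac{n+1}2G$ is a continuous rounding of the symmetric polytopes with ratio $R/n$, and Theorem 2.1(b) applies. □

Without continuity, (21) and John's theorem for $K-K$ give $R=n^{3/2}$, which is the factor in [1, Theorem 2.7]. So for an ellipsoid that serves all H centers, stability raises the exponent from $3/2$ to exactly $2$.

#### 2.3.1 Stable Ellipsoids for LP

Consider the problem of minimizing $c^tx$ over a polytope $S$, and let $x^*$ be a solution. For $\tau\ge c^tx^*$, let
$$S_\tau=S\cap\{x:c^tx\le\tau\}.$$
Let $G$ be the rule of Theorem 2.3(a), let $\xi$ be any H center of $S_\tau$, and let $x^+$ minimize $c^tx$ over $\xi+G(S_\tau)$. By (20), $x^+$ is feasible and
$$c^t\xi-c^tx^*\le n(n+\varepsilon)\,(c^t\xi-c^tx^+).$$
Therefore
$$c^tx^+-c^tx^*\le\Bigl(1-\frac1{n(n+\varepsilon)}\Bigr)(c^t\xi-c^tx^*).$$

This is the step used by Barnes and Moretti [1], with $n(n+\varepsilon)$ in place of their $n^{3/2}$. In return for the larger factor, a change of $\delta$ in the level set moves the ellipsoid by $O(n^{9/2}\delta/\varepsilon)$. This bound does not depend on the number of constraints or on how thin the level set has become, and it remains valid at the optimal face.
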